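# THE MEMORY NEEDED FOR EXACT RECURSIVE COMPUTATION OF LAD AND HUBER ESTIMATES IN HEAVY-TAILED AUTOREGRESSIONS

Claude

*Autonomous unpublished manuscript*

We study the memory needed to compute, in one pass over $n$ observations, the least absolute deviations (LAD) or Huber estimate for a causal autoregression of known order $q$. The innovations have a regular, symmetric, unimodal density, with finite variance or with regularly varying tails of index $\alpha\le2$. For $\alpha<2$, the LAD estimate coincides, with probability as near one as desired, with that computed from a bounded number of recursively selected observations. Under finite variance, computing it to high polynomial accuracy takes $n^{1/2+o(1)}$ bits. For Student's $t_2$ innovations there is no threshold: the best probability of success with $n^\mu$ bits tends to $(2\mu)^q$ for $\mu\le1/4$, and for all $\mu<1/2$ if $q=1$. Huber's estimate takes $n^{(1-1/\alpha)_++o(1)}$ bits.

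*Key words and phrases.* Robustness, recursive estimation, infinite variance, memory lower bounds, Monge–Ampère measure.

**1. Introduction.** Consider the autoregressive process

$$X_t=x_t'\theta+U_t,\qquad x_t=(X_{t-1},\dots,X_{t-q})',\tag{1.1}$$

with independent, identically distributed innovations $U_t$. An $M$-estimate $\hat\theta_n$ minimizes

$$L(z)=\textstyle\sum_{t=1}^n\rho(r_t(z)),\qquad r_t(z)=X_t-x_t'z.\tag{1.2}$$

Two standard robust choices of $\psi=\rho'$ are $\psi(r)=\operatorname{sgn}r$, which gives the LAD estimate, and Huber's function $\psi(r)=\max\{-c_0,\min(r,c_0)\}$.

Least squares needs only a matrix of sums of products. Campbell (1982) pointed out that its robust counterparts lack such a summary. She therefore turned to stochastic approximation, and proved almost sure convergence to $\theta$ under conditions that admit heavy tails. Her recursion produces a different estimate from $\hat\theta_n$. This leaves the original question open: how large must a summary of the past be if $\hat\theta_n$ itself is to be recovered from it?

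The closest earlier work concerns the median of a randomly ordered list. Munro and Paterson (1980) found it in one pass by storing about $\sqrt n$ items. Guha and McGregor (2009) proved a nearly matching lower bound for general procedures, and McGregor and Valiant (2012) determined the accuracy attainable with small memory. For regression, Portnoy and Koenker (1997) accelerated LAD computation by merging observations whose residual signs can be predicted. Row sampling methods, surveyed by Woodruff (2014), approximate the minimum of the criterion but do not reproduce its minimizer. For infinite-variance autoregressions, Davis, Knight and Liu (1992) obtained limit laws for $M$-estimates which are governed by the largest regressors.

We show that the answer depends sharply on the tails. If the innovations have tail index $1<\alpha\le2$, about $n^{1-1/\alpha}$ residuals lie so near a corner of $\psi$ that their final side cannot be predicted when they arrive. For Huber's estimate, this number gives the memory required. For LAD with $\alpha<2$, nearly all these observations can be forgotten without changing the estimate at all. The memory exponent of LAD thus jumps from $0$ to $1/2$ at $\alpha=2$. At the jump, the optimal probability of success can have a limit strictly between zero and one.

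Section 2 gives the conditions and the three theorems. Section 3 collects estimates for the regressors. The lemma of Section 4 shows that the LAD criterion contains a smoothly distributed linear term. In Section 5 this is used to identify the observations through which the LAD fit passes. Section 6 constructs the remaining procedures, Section 7 proves the lower bounds, and Section 8 lists what remains open.

**2. Statement of results.** The process starts from $X_t=0$, $t\le0$, and $\mathcal F_t=\sigma(X_1,\dots,X_t)$. The parameter lies in a closed ball $\Theta$ of positive radius. For each $\theta\in\Theta$, the polynomial $1-\theta_1\zeta-\dots-\theta_q\zeta^q$ has no zero with $|\zeta|\le1$. An *observation* is a pair $(x_t,X_t)$, and $\hat\theta_n$ is any measurable minimizer of (1.2).

A *recursive procedure with $M$ bits* has a state $Y_t$ taking at most $2^M$ values, with $Y_0$ fixed, and an output $T$:

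$$Y_t=F_t(Y_{t-1},x_t,X_t),\quad 1\le t\le n,\qquad T=F(Y_n).$$

The maps are arbitrary measurable functions. They may depend on $n$, on $\Theta$ and on the innovation law. Fix any $K\ge(2q+1)(q+2)+6$, call the event $|T-\hat\theta_n|\le n^{-K}$ a *success*, and put

$$p_n(M)=\sup\ \inf_{\theta\in\Theta}P_\theta(\text{success}),$$

where the supremum is over procedures with $M$ bits. Let $V(y)=E(U^2;|U|\le y)$.

CONDITIONS.

A1: The innovations have a positive, symmetric, Lipschitz density $f$ which is nonincreasing on $[0,\infty)$ and has finite Fisher information.

Condition A1 is always assumed, together with one of the following.

A2: $f$ is regularly varying at infinity with index $-1-\alpha$, where $0<\alpha<2$.

A3: $f$ is regularly varying at infinity with index $-3$, and there is $\kappa\in(0,\infty)$ such that $V(y^\gamma)/V(y)\to\gamma^\kappa$ as $y\to\infty$, for $0<\gamma<1$. Here we set $\alpha=2$.

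A4: $EU^2<\infty$. Here we set $\alpha=2$ and $\kappa=0$.

Condition A2 covers the Cauchy law, the other non-normal symmetric stable laws, and Student's laws with fewer than two degrees of freedom. Student's $t_2$ satisfies A3 with $\kappa=1$. The normal and contaminated normal laws of Campbell's simulation satisfy A4.

Given $m$, let $J$ be the least nonnegative integer such that at most $m$ of the observations so far have $|x_t|>2^J$. Call these observations the *$m$-list*. Since $J$ never decreases, the list can be updated recursively, without knowledge of $n$, $\theta$ or $f$.

THEOREM 1. *Assume* A1 *and* A2, *and let $\hat\theta_n$ be the LAD estimate. For each $\eta>0$ there is $m_0$ such that the following has probability at least $1-\eta$, for all large $n$ and all $\theta\in\Theta$: for every $m\ge m_0$, $\hat\theta_n$ is the unique minimizer of $\sum|r_t(z)|$ summed over the $m$-list alone. Moreover, $p_n(M_n)\to1$ whenever $M_n/\log n\to\infty$.*

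THEOREM 2. *Assume* A1 *and either* A3 *or* A4, *and let $\hat\theta_n$ be the LAD estimate. If $\mu>1/2$, then $p_n(n^\mu)\to1$. If $0<\mu<1/2$, then*

$$\limsup_{n\to\infty}p_n(n^\mu)\le\{1-(1-2\mu)^\kappa\}^q.\tag{2.1}$$

*Under* A4 *the bound is zero. Under* A3, *$p_n(n^\mu)$ converges to the bound if $q=1$ or $\mu\le1/4$.*

THEOREM 3. *Assume* A1 *and one of* A2–A4, *and let $\hat\theta_n$ be Huber's estimate. For $\mu>0$,*

$$\lim_{n\to\infty}p_n(n^\mu)=\begin{cases}1,&\mu>1-1/\alpha,\\0,&\mu<1-1/\alpha.\end{cases}$$

Below, "w.h.p." means with probability tending to one. All estimates are uniform in $\theta\in\Theta$. When a limit depends on $\theta$, uniformity is obtained by arguing along convergent sequences of parameters. The letters $c,C$ denote positive constants independent of $n$, and $\ell=\log n$.

**3. Size of the regressors.** Choose $b=b_n\to\infty$ with $nV(b)/b^2\to1$. We use standard facts about regular variation (Feller, 1971, Sections VIII.9 and XVII.5). The function $V$ is regularly varying with index $2-\alpha$ and is comparable to $E\min(U^2,y^2)$. Also $b=n^{1/\alpha+o(1)}$ and $\sum_{t\le n}U_t^2=O_P(b^2)$. If $\alpha<2$, then $nP(|U|>yb)\to cy^{-\alpha}$. If $\alpha=2$, then

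$$y^2P(|U|>y)+yE(|U|;|U|>y)+y^{-2}E(U^4;|U|\le y)=o(V(y)).\tag{3.1}$$

Let $A=A(\theta)$ be the companion matrix and $e=(1,0,\dots,0)'$. Then $x_t=\sum_{i\ge0}A^ie\,U_{t-1-i}$, where $U_t=0$ for $t\le0$. For some $\lambda<1$, the matrix $A^i$ and its first two derivatives in $\theta$ are bounded on $\Theta$ by $C\lambda^i$. Hence

$$|x_t|\le\bar x_t:=C\textstyle\sum_i\lambda^i|U_{t-1-i}|.$$

The matrix $(e,Ae,\dots,A^{q-1}e)$ is triangular with unit diagonal, so $\Gamma=\sum_iA^ie(A^ie)'\ge cI$.

PROPOSITION 3.1. (a) *We have $\sum_{t\le n}\bar x_t^2=O_P(b^2)$, and $\sup_tE\bar x_t^\beta<\infty$ for $0<\beta<\alpha$. For $a\ge1$,*

$$E\min(|x_t|^2,a^2)\le CV(a).\tag{3.2}$$

(b) *If $\alpha=2$, then $\max_{t\le n}|x_t|=o_P(b)$. If also $\tau\le n$, $a\le b$ and $a\to\infty$, then*

$$b^{-2}\sum_{t\le\tau}x_tx_t'1\{|x_t|\le a\}=\frac{\tau V(a)}{nV(b)}\,\Gamma+o_P(1).\tag{3.3}$$

PROOF. The first two assertions follow from the geometric weights in $\bar x_t$. For independent symmetric vectors $\xi_i$, truncating each at $a$ gives

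$$E\min(|\textstyle\sum\xi_i|^2,a^2)\le\sum E\min(|\xi_i|^2,a^2).$$

So the left side of (3.2) is at most $C\sum_i\lambda^{2i}V(a\lambda^{-i})$. This is at most $CV(a)$, since $V$ has index less than 2.

The bound on the maximum in (b) follows from (3.1). Write $x_t=x_t^-+x_t^+$, where $x_t^-$ is built from the innovations with $|U|\le ca$, and $c$ is so small that $|x_t^-|\le a/2$. Considering the cases $|x_t|\le a$ and $|x_t|>a$ gives

$$\big|x_t1\{|x_t|\le a\}-x_t^-\big|^2\le2a|x_t^+|.$$

By (3.1), the sum of the right sides has mean $o(nV(a))=o(b^2)$. The matrix $\sum_{t\le\tau}x_t^-(x_t^-)'$ has mean $\tau V(ca)\Gamma+O(V(a))$. Its entries have variance at most $Cn\{E(U^4;|U|\le a)+V(a)^2\}=o(b^4)$. This proves (3.3). ∎

For the LAD criterion, put $\phi(U,y)=|U-y|-|U|+y\operatorname{sgn}U$. Then

$$L(\theta+u/b)-L(\theta)=N(u)-Z'u,\tag{3.4}$$

where

$$N(u)=\sum_{t\le n}\phi(U_t,x_t'u/b),\qquad Z=b^{-1}\sum_{t\le n}x_t\operatorname{sgn}U_t.$$

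When $\alpha=2$, we also use sets of the form

$$\mathcal L=\{t\le\tau:|x_t|\le n^{\gamma/2}\},\qquad 0<\gamma<1,\quad\tau/n\to\nu\in(0,1].\tag{3.5}$$

Let $N^*$ be the sum defining $N$ with the terms in $\mathcal L$ omitted.

PROPOSITION 3.2. (a) *If $\alpha=2$, then in probability, uniformly on compact sets,*

$$N(u)\to f(0)u'\Gamma u,\qquad N^*(u)\to(1-\nu\gamma^\kappa)f(0)u'\Gamma u.$$

(b) *For all $R,\eta>0$ there is $c>0$ such that, with probability at least $1-\eta$ for large $n$,*

$$\sum_{n/2<t\le n}x_tx_t'\,1\{|U_t|\le c_0/2,\ R|x_t|/b\le c_0/2\}\ge cb^2I.\tag{3.6}$$

(c) *For both estimates, $b(\hat\theta_n-\theta)=O_P(1)$.*

PROOF. Suppose first that $\alpha=2$. We have $E\phi(U,y)=f(0)y^2+O(|y|^3)$ and $E\phi(U,y)^2=O(|y|^3)$. Also $\sum|x_t/b|^3=o_P(1)$ and $V(n^{\gamma/2})/V(b)\to\gamma^\kappa$. Subtracting conditional means and using (3.3) gives (a) at each $u$. The convexity lemma (Pollard, 1991) makes the convergence locally uniform. In the same way, the left side of (3.6) divided by $b^2$ tends to $\frac12P(|U|\le c_0/2)\Gamma$, whatever the value of $R$.

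The martingale $\sum x_t\psi(U_t)$ is $O_P(b)$, by Proposition 3.1(a). So (c) follows by convexity. For LAD we use (a). For Huber's estimate we use the fact that (3.6) bounds the curvature of $L$ from below on $|z-\theta|\le R/b$.

Now let $\alpha<2$. Among multiples $s$ of $q+1$ in $(n/2,n-q]$, consider the independent events

$$\delta b\le|U_s|\le2\delta b,\qquad|U_{s+i}|\le c_0/2\quad(1\le i\le q).$$

Their expected number is of order $\delta^{-\alpha}$, so one occurs with probability near one if $\delta$ is small. W.h.p. every such $s$ has $|x_s|\le\sqrt b$, since the expected number of exceptions tends to zero. Then $x_{s+i}=U_sA^{i-1}e+o(b)$ for $1\le i\le q$. These vectors have lengths between $\delta b/2$ and $C\delta b$, and the least singular value of their matrix is at least $c\delta b$. This proves (b).

For (c), take $\delta'$ much smaller than $\delta$. By (3.2), the sum of $x_t\psi(U_t)$ over $|x_t|\le\delta'b$ has root mean square at most $C(\delta')^{1-\alpha/2}b$ for large $n$. For these terms use $\rho(U-y)-\rho(U)\ge-y\psi(U)$. The other terms have bounded expected number and are selected predictably, so their innovations are $O_P(1)$. For them use $\rho(U-y)-\rho(U)\ge c|y|-C(1+|U|)$. They include $s+1,\dots,s+q$. With probability near one we obtain

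$$L(z)-L(\theta)\ge c\delta b|z-\theta|-O_P(1)\quad\text{for all }z,$$

which gives (c). ∎

**4. A smoothing lemma.** Fix $R\ge1$, and let

$$S=\{t\le n:|U_t|\le R|x_t|/b\}.$$

On the ball $|u|\le R$, only the terms with $t\in S$ contribute to $N(u)$. We want to hold these terms fixed while $Z$ varies smoothly. Changing one innovation would move every later regressor, so we use perturbations of the path with finite duration. The use of a random linear term to remove degeneracy is familiar from smoothed analysis (Spielman and Teng, 2004). Here that term must be found within the data.

LEMMA 4.1. *Fix $R\ge1$, $\eta>0$ and $\nu\in(0,1)$, and let $\tau=\lfloor\nu n\rfloor$. For large $n$ there is a $\sigma$-field $\mathcal H\supset\mathcal F_\tau$ such that:*

(i) *the set $S$ and the observations indexed by $S$ are $\mathcal H$-measurable;*

(ii) *on an event $H\in\mathcal H$ of probability at least $1-\eta$, $Z$ has a conditional density $g$ given $\mathcal H$ with $|g|+|\nabla g|\le C$.*

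PROOF. *The perturbations.* A *candidate* is a pair $(s,I)$, where $I$ is an interval and $\tau<s\le n-2D-q$, as follows.

- Under A4, take $D=0$ and $I=[1,2)$, and let $s$ be a multiple of $2q+1$.
- Under A2 or A3, take $D=\lceil\ell^2\rceil$ and $y_n=b^{3/4}$. Let $I$ be any interval $[2^j,2^{j+1})\subset(y_n,\delta b]$. The small constant $\delta$ is chosen below.

For $d\in I$, modify the path by adding $(d-U_s)e'A^ie$ to $X_{s+i}$ for $0\le i\le D$. The innovation at $s$ becomes $d$. The only other innovations that change are those at $s+D+1,\dots,s+D+q$. When $U_s\in I$, they change by at most $C\lambda^D|I|\le C_1$, for a fixed $C_1$.

The regressor $x_{s+i}$ changes by $(d-U_s)v_i$ for $1\le i\le D+q$, where $v_i$ is deterministic and $|v_i|\le C\lambda^i$. No other regressor changes. The matrix $(v_1,\dots,v_q)$ is triangular with unit diagonal.

Call $(s,I)$ *free* if $U_s\in I$ and, for every $d\in I$, the modified path satisfies:

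1. $|U_t|>R|x_t|/b$ for $s\le t\le s+D+q$;
2. $|U_t|\le2C_1+2$ for $s+D<t\le s+D+q$;
3. under A2 or A3, $|U_t|\le y_n$ for $0<|t-s|\le2D$.

Moving a free $U_s$ within $I$ in this way leaves the collection of free pairs unchanged. Under A4 this holds because different candidates involve disjoint stretches of the path. Otherwise, no other time within $2D$ of $s$ can be free, by condition 3. A more distant candidate sees the modification only through its own condition 3, at times where $|U_t|\le2C_1+2<y_n$ throughout.

Let $\mathcal H$ be generated by the collection of free pairs and by the path obtained on moving each free $U_s$ to the left end of its interval. Then $\mathcal H\supset\mathcal F_\tau$, and condition 1 gives (i). That condition also prevents the innovations from changing sign. Hence

$$bZ=(\text{an }\mathcal H\text{-measurable vector})+\sum_{\text{free}}U_s\omega_s,\qquad\omega_s=\sum_{i=1}^{D+q}v_i\operatorname{sgn}U_{s+i},$$

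where the $\omega_s$ are bounded and $\mathcal H$-measurable.

*The conditional law.* The path has density $\prod f(U_t)$. By a linear change of variables, the free $U_s$ are therefore conditionally independent given $\mathcal H$. Each has a density on $I$ proportional to $f(d)$ times the $q$ factors belonging to the other changed innovations.

The first factor is monotone, and the ratio of its values at the ends of $I$ is bounded. After $I$ is rescaled to unit length, the other factors are uniformly Lipschitz and bounded away from zero, by condition 2. Thus the rescaled densities have uniformly bounded supremum and total variation. Their characteristic functions are at most $1-cy^2$ in modulus on any fixed bounded range of $y$, and at most $C/|y|$ everywhere. So they are at most $(1+cy^2)^{-1/2}$, and

$$|E(e^{i\xi'Z}\mid\mathcal H)|\le\prod_{\text{free}}\{1+cb^{-2}|I|^2(\xi'\omega_s)^2\}^{-1/2}.\tag{4.1}$$

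Divide the candidate times into $q+2$ consecutive ranges of nearly equal length. We claim that, with probability at least $1-\eta$, in every range

$$\sum_{\text{free}}|I|^2(\xi'\omega_s)^2\ge cb^2|\xi|^2\quad\text{for all }\xi.\tag{4.2}$$

Let $H$ be this event. On $H$, the right side of (4.1) is at most $(1+c|\xi|^2)^{-(q+2)/2}$, and Fourier inversion gives (ii).

*Proof of the claim.* Under A4, consider the candidates with $U_s\in I$ and $|U_{s+i}|\in[C_1+1,C_1+2]$ for $1\le i\le q$. For large $n$, such a candidate is free unless $|x_s|>n^{1/4}$, and there are $o_P(n)$ exceptions. The signs in $\omega_s$ are independent and symmetric, so (4.2) follows from the law of large numbers.

Under A2 or A3, call a candidate *suitable* if $U_s\in I$, the unmodified path satisfies condition 3, and

$$|U_{s+i}|>C_2R(\delta\lambda^i+y_n/b)\quad(1\le i\le D),$$
$$|U_{s+i}|\in[C_1+1,C_1+2]\quad(D<i\le D+q).$$

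W.h.p. all innovations are bounded by a fixed power of $n$. In that case the modified regressors of a suitable candidate satisfy $|x_s|\le Cy_n$ and $|x_{s+i}|\le C(\delta b\lambda^i+y_n)$. So for a large constant $C_2$, every suitable candidate is free.

For small $\delta$ and large $n$, the displayed lower thresholds for $i\le D$ have a small sum, and $DP(|U|>y_n)\to0$. A candidate is then suitable with probability at least $cP(U\in I)$. Given suitability, the signs in $\omega_s$ are independent and symmetric. Consequently the matrix $\sum_{\text{suitable}}|I|^2\omega_s\omega_s'$, summed over one range, has a mean whose least eigenvalue is at least

$$cn\{V(\delta b/2)-V(2y_n)\}\ge cnV(\delta b).$$

Under A3 this last step uses $\kappa>0$.

Terms whose times are more than $4D$ apart are independent. Two distinct candidates are both suitable with probability at most $P(U\in I)P(U\in I')$. Each entry of the matrix therefore has variance at most

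$$Cn(\delta b)^2V(\delta b)+CnDV(\delta b)^2.$$

The ratio of this to $\{nV(\delta b)\}^2$ tends to $C\delta^\alpha$. The constants in these bounds do not depend on $\delta$. Choosing $\delta$ small and applying Chebyshev's inequality proves (4.2). ∎

**5. The observations fitted exactly.** This section concerns LAD. Almost surely, residuals which vanish at a common point have linearly independent regressors. Otherwise, take the first of these regressors that is a linear combination of earlier ones. Its response $X_t$ must equal the same combination of earlier responses, which has conditional probability zero.

The subdifferentials $\partial N(u)$ are therefore parallelepipeds. The full-dimensional ones, which we call *tiles*, occur where exactly $q$ residuals vanish, at times $t_1,\dots,t_q$. Such a tile is a translate of $b^{-1}\sum_i[-1,1]x_{t_i}$.

By (3.4), $\hat u=b(\hat\theta_n-\theta)$ satisfies $Z\in\partial N(\hat u)$. Lemma 4.1 and Proposition 3.2(c) show that $Z$ is w.h.p. interior to a tile. The estimate is then unique, and we call $\{t_1,\dots,t_q\}$ its *basis*. Let $\sigma_n$ be $b$ times the distance from $Z$ to the boundary of that tile. Then

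$$L(z)\ge L(\hat\theta_n)+\sigma_n|z-\hat\theta_n|\quad\text{for all }z.\tag{5.1}$$

Put $W(\sigma)=\sum_{t\in S}\min(|x_t|,\sigma)$ and $W=W(\infty)$. Since $P(t\in S\mid\mathcal F_{t-1})\le CR\min(|x_t|,b)/b$, the Cauchy–Schwarz inequality and (3.2) give

$$EW(\sigma)\le CRb\{V(\sigma)/V(b)\}^{1/2},\qquad\sigma\ge1.\tag{5.2}$$

As $\max|x_t|=O_P(b)$, it follows that $W=O_P(b)$. Thus the event

$$\Omega=H\cap\{|\hat u|<R,\ W\le Cb\}$$

has probability as near one as desired, for suitable constants.

PROPOSITION 5.1. *For $t\in S$ and $\sigma,a>0$,*

$$P(\Omega,\ t\text{ is in the basis}\mid\mathcal H)\le C|x_t|/b,\tag{5.3}$$

$$P(\Omega,\ \sigma_n<\sigma\mid\mathcal H)\le CW(\sigma)/b,\tag{5.4}$$

$$P(\Omega,\ \sigma_n<\sigma,\ \min_i|x_{t_i}|>a\mid\mathcal H)\le C\sigma/a.\tag{5.5}$$

PROOF. Each $q$-subset of $S$ gives at most one tile, of volume at most $(2/b)^q\prod|x_{t_i}|$. The part of this tile within $\sigma/b$ of its boundary has volume at most

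$$Cb^{-q}\sum_i\min(|x_{t_i}|,\sigma)\prod_{j\ne i}|x_{t_j}|.$$

Sum over the relevant subsets, and use $g\le C$ and $W\le Cb$. For (5.5), also use $\sigma\le(\sigma/a)|x_{t_i}|$. ∎

PROOF OF THEOREM 1. Here $V(\delta b)/V(b)\to\delta^{2-\alpha}$. By (5.2) and (5.4), we can choose $R$ and $\delta_1>0$ so that $|\hat u|<R$ and $\sigma_n\ge\delta_1b$ with probability at least $1-\eta/2$.

Let $L_j$ be the part of $L$ from observations with $|x_t|\le2^j$, and let $\Xi_j=\sum x_t\operatorname{sgn}U_t$ over the same observations. For $2^j\le\delta b$, the Lipschitz constant of $L_j$ on $|z-\theta|\le R/b$ is at most $|\Xi_j|+2W(\delta b)$. By martingale orthogonality, (3.2) and regular variation,

$$E\sum_{1\le2^j\le\delta b}|\Xi_j|^2\le Cn\sum_{1\le2^j\le\delta b}V(2^j)\le CnV(\delta b)\le C\delta^{2-\alpha}b^2$$

for large $n$. With (5.2), this shows that for small $\delta$ all these Lipschitz constants are at most $\delta_1b/2$, with probability at least $1-\eta/4$.

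By (3.2), the expected number of $t$ with $|x_t|>\delta b/2$ is bounded. So for large $m_0$, with probability at least $1-\eta/4$, every $m\ge m_0$ has $2^J\le\delta b$.

On the intersection of these events, (5.1) gives

$$(L-L_J)(z)-(L-L_J)(\hat\theta_n)\ge\tfrac12\delta_1b|z-\hat\theta_n|\tag{5.6}$$

near $\hat\theta_n$. The function $L-L_J$ is the criterion of the $m$-list. It is convex, so (5.6) holds for all $z$. This proves the first assertion.

For the second, store each listed observation to accuracy $n^{-K'}$, with $K'$ large, together with the integer $\lceil\log_2|x_t|\rceil$. W.h.p. this takes $O(\log n)$ bits per observation. By (5.6), minimizing the rounded criterion over a fixed compact neighborhood of $\Theta$ gives a success. ∎

When $\alpha=2$, regressors of all sizes compete for the basis. The next result gives their shares. It is related to the determinant weights in Bassett and Koenker's (1978) treatment of fixed designs.

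PROPOSITION 5.2. *Let $\alpha=2$, and let $\mathcal L$ be as in* (3.5). *Then*

$$P(\text{the basis is disjoint from }\mathcal L)\to(1-\nu\gamma^\kappa)^q.\tag{5.7}$$

*Moreover, $\liminf P(\sigma_n\ge n^{\gamma/2})\ge(1-\gamma^\kappa)^q$.*

PROOF. The Monge–Ampère measure of a convex function $h$ is $\mathcal M_h(B)=\operatorname{vol}\bigcup_{u\in B}\partial h(u)$. We use two classical facts about convex functions converging locally uniformly. Their Monge–Ampère measures converge against compactly supported continuous functions (Gutiérrez, 2001, Lemma 1.2.3). If the limit is differentiable, their subgradients converge locally uniformly to its gradient (Rockafellar, 1970, Theorem 24.5).

The measure $\mathcal M_{N^*}$ has an atom at each vertex formed by $q$ observations outside $\mathcal L$. No further residual vanishes there, so the mass of the atom is the volume of the tile $\partial N(u)$.

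Put $\Lambda=2f(0)\Gamma$. By Proposition 3.2(a) and the second fact, $\partial N(u)$ is within $o_P(1)$ of $\Lambda u$, uniformly for $|u|\le R$. Since $g$ is Lipschitz, on $H$ we have

$$\begin{aligned}P(|\hat u|<R,\ \text{basis disjoint from }\mathcal L\mid\mathcal H)&=\int_{|u|<R}g(\Lambda u)\,\mathcal M_{N^*}(du)+o_P(1)\\&=(1-\nu\gamma^\kappa)^q\det\Lambda\int_{|u|<R}g(\Lambda u)\,du+o_P(1).\end{aligned}$$

The second line uses the first fact. The limit measure gives no mass to the sphere $|u|=R$, and the convergence is uniform over a bounded Lipschitz class, so $g$ may be random.

The same calculation with $N$ in place of $N^*$ gives $P(|\hat u|<R\mid\mathcal H)$, without the factor $(1-\nu\gamma^\kappa)^q$. Take expectations, and then let $R\to\infty$ and $P(H)\to1$. This proves (5.7).

Finally, apply (5.7) with $\tau=n$ and an exponent $\gamma'>\gamma$, and apply (5.5) with $\sigma=n^{\gamma/2}$ and $a=n^{\gamma'/2}$. Letting $\gamma'\downarrow\gamma$ gives the last assertion. ∎

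**6. Recursive procedures.** Let $\eta$ be the reciprocal of a large integer, and put $n_j=\lfloor n^{j\eta}\rfloor$. Both procedures below store the first $n_1$ observations. They treat the rest in a bounded number of stages, stage $j$ consisting of the times $n_j<t\le n_{j+1}$.

In this section, $\lesssim$ allows a factor $n^{C\eta}$ with $C$ independent of $\eta$. Stored numbers are rounded to a sufficiently small power of $1/n$. W.h.p. they are polynomially bounded, so each takes $O(\log n)$ bits. A procedure that runs out of memory gives an arbitrary output.

The first procedure uses the screening idea of Munro and Paterson and of Portnoy and Koenker.

PROPOSITION 6.1. *Let $\mu>(1-1/\alpha)_+$. Then $p_n(n^\mu)\to1$ for Huber's estimate, and also for the LAD estimate when $\alpha=2$.*

PROOF. We may increase $K$ so that $K>1/\alpha$. Suppose that at time $n_j$ we have computed $\tilde\theta_j$ within $n^{-K}$ of $\hat\theta_{n_j}$. Let $B_j$ be the closed ball about $\tilde\theta_j$ of radius $w_j=n^\eta/b_{n_j}$. By Proposition 3.2(c), w.h.p. $B_j$ contains the estimates at the ends of this and all later stages.

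During stage $j$, store an observation if its residual reaches a corner of $\psi$ somewhere on $B_j$. The corners are $0$ for LAD and $\pm c_0$ for Huber's function. Otherwise $\rho(r_t(z))$ is a polynomial of degree at most two on $B_j$, and its coefficients are added to running totals. With $\beta=\min(\alpha,1)-\eta$, the expected number stored is at most

$$\sum_{t\le n_{j+1}}E\min(1,Cw_j|x_t|)\le Cn_{j+1}w_j^\beta\lesssim n^{(1-1/\alpha)_+}.$$

At time $n_{j+1}$, the criterion is known on $\bigcap_{i\le j}B_i$ up to rounding. W.h.p. it exceeds its minimum by at least $n^{-C}$ at all points more than $n^{-K}$ from the minimizer. For Huber's estimate this follows from (3.6) and convexity. For LAD it follows from (5.1) and (5.4), because $W(1/n)\le1$. Minimizing the rounded criterion therefore gives $\tilde\theta_{j+1}$. Take $\eta$ small. ∎

With less memory, one must also find the basis among the stored observations. This requires a good approximation to

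$$G(z)=\textstyle\sum_{t\le n}x_t\psi(r_t(z)).$$

A large regressor in an autoregression lies close to one of the lines spanned by the vectors $A^ie$. We can therefore use one-dimensional tables.

PROPOSITION 6.2. *Assume* A3, *let $0<\mu<1/2$, and suppose that $q=1$ or $\mu\le1/4$. For the LAD estimate,*

$$\liminf p_n(n^\mu)\ge\{1-(1-2\mu)^\kappa\}^q.$$

PROOF. Let $\tilde\theta_j$ be the least squares estimate at time $n_j$, projected onto $\Theta$. Its error is $O_P(n_j^{-1/2})$. To see this, use (3.3), and note that truncating the innovations at $b$ gives $\sum_{t\le n}x_tU_t=O_P(\sqrt n\,V(b))$.

Let $B_j$ be the closed ball about $\tilde\theta_j$ of radius $w_j=n^\eta/\sqrt{n_j}$. W.h.p. $B=\bigcap B_j$ contains $\theta$ and the ball of radius $1/n$ about $\hat\theta_n$. Put $a=n^{1/2-\mu}$.

*Observations with $|x_t|>a$.* Store the observation if its residual vanishes somewhere on $B_j$. Otherwise add its constant contribution to $G$ to a running total. Since $E|x_t|^{2-\eta}\le C$, the expected number stored in a stage is $\lesssim n_jw_j/a\lesssim n^\mu$.

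*Observations with $|x_t|\le a$.* Normalize the nonzero vectors $A(\tilde\theta_j)^ie$, $0\le i\le\ell^2$. Assign $t$ to the resulting unit vector $v$ whose span is nearest to $x_t$, and let $\Delta_t$ be the distance to that span. For $z\in B_j$, let $y_v(z)$ be $v'(z-\tilde\theta_j)$ rounded to a multiple of $w_jn^{-\mu}$. Set

$$\tilde r_t(z)=r_t(\tilde\theta_j)-(x_t'v)\,y_v(z).$$

Then $r_t(z)-\tilde r_t(z)$ is predictable, with absolute value at most $w_j(\Delta_t+|x_t|n^{-\mu})$. Replace the contribution of $t$ to $G(z)$ by

$$x_t\operatorname{sgn}\tilde r_t(z)+2f(0)x_t\{r_t(z)-\tilde r_t(z)\}.\tag{6.1}$$

For each $v$, the first terms are accumulated in a table indexed by the $O(n^\mu)$ values of $y_v$. The second terms are determined by the sum of $x_tx_t'$ over the times assigned to $v$. Thus $\lesssim n^\mu$ bits determine an approximation $\tilde G$ to $G$ on $B$.

*The error.* We first show that in each stage, w.h.p.,

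$$\sum|x_t|^2\Delta_t\lesssim n_j,\qquad\sum|x_t|^3\lesssim n_ja,\tag{6.2}$$

where the sums are over $|x_t|\le a$. The second bound follows from $E|x_t|^{2-\eta}\le C$.

For the first, write $\bar x_t=\sum_i\xi_i$ with $\xi_i=C\lambda^i|U_{t-1-i}|$, and put $\Delta_t^0=\bar x_t-\max_i\xi_i$. Use the line belonging to the maximizing index, noting that w.h.p. every $\xi_i$ with $i>\ell^2$ is at most 1. This gives $\Delta_t\le\Delta_t^0+w_j\bar x_t+1$, and w.h.p. $w_j\bar x_t\lesssim1$ throughout the stage. Since $\Delta_t^0\le\sum_{k\ne i}\xi_k$ for every $i$, Jensen's inequality and independence yield

$$E(\bar x_t^{2-\eta}\Delta_t^0)\le C\sum_i\lambda^iE|U|^{2-\eta}\sum_{k\ne i}E\xi_k\le C.$$

Markov's inequality now gives (6.2).

We have $E\operatorname{sgn}(U+y)=2f(0)y+O(y^2)$. So for fixed $z$, the conditional means of the errors in (6.1) sum to at most $Cw_j^2\sum|x_t|^3\lesssim a$. The centered errors are bounded by $Ca$. By (6.2), their conditional variances sum to at most

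$$Cw_j\sum|x_t|^2(\Delta_t+|x_t|n^{-\mu})\lesssim\sqrt n\,1\{q\ge2\}+a^2\lesssim a^2.$$

Here we used that $\Delta_t=0$ if $q=1$, and that $a^2\ge\sqrt n$ if $\mu\le1/4$.

A martingale with increments bounded by $d$ exceeds $y$, while its conditional variances sum to at most $v$, with probability at most $\exp\{-y^2/(2v+2dy)\}$ (Freedman, 1975). Hence w.h.p. $|\tilde G-G|\lesssim a$ simultaneously at all points of $B$ in a fixed lattice of mesh $n^{-K'}$. W.h.p. sufficiently fine rounding of the stored observations changes none of their signs at these points.

*The output.* Take $\sigma=an^{C\eta}$, with $C$ so large that this error is at most $\sigma/2$. Output a point $T$ such that

$$(z-T)'\tilde G(z)\le-\tfrac12\sigma|z-T|\quad\text{for all lattice points }z\in B.\tag{6.3}$$

If $\sigma_n\ge\sigma$, then $\hat\theta_n$ satisfies (6.3), by (5.1) and convexity.

Suppose another solution $T$ were farther than $n^{-K}$ from $\hat\theta_n$. Take the point of the segment between them at distance $n^{-K}/2$ from $\hat\theta_n$, and let $z$ be the nearest lattice point. Since $\tilde G$ is polynomially bounded, for large $K'$ the two instances of (6.3) give opposite signs to $(T-\hat\theta_n)'\tilde G(z)$. This is impossible.

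So the procedure succeeds on $\{\sigma_n\ge\sigma\}$, apart from an event of probability $o(1)$. Apply Proposition 5.2, replace $\mu$ by a slightly smaller number to absorb the factor $n^{C\eta}$ in the memory, and let $\eta\to0$. ∎

**7. Lower bounds.** Both proofs stop the procedure at a time $\tau$ and resume it on many independent continuations of the series. Too many successes would reveal more about the past than the state can hold. This is the usual principle behind one-way communication bounds, such as those of Guha and McGregor. The output on a continuation depends on the past only through $Y_\tau$ and $x_{\tau+1}$.

PROOF OF THEOREM 2. By Propositions 6.1 and 6.2, only (2.1) remains. Fix $\theta$, $\nu<1$ and $0<\gamma<1-2\mu$. Put

$$\tau=\lfloor\nu n\rfloor,\quad a=n^{\gamma/2},\quad k=\lceil n^\mu\rceil,\quad\mathcal L=\{t\le\tau-q:|x_t|\le a\}.$$

We show that for any sequence of procedures with $n^\mu$ bits,

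$$P(\text{success, and the basis meets }\mathcal L)\to0.\tag{7.1}$$

Then (2.1) follows from (5.7), on letting $\nu\uparrow1$ and $\gamma\uparrow1-2\mu$.

Suppose that the probability in (7.1) is at least $3p>0$ along a subsequence. Let $E$ be the intersection of that event with $\Omega\cap\{|x_{\tau+1}|\le n\}$, choosing the constants so that $P(E)\ge2p$. Then $P(E\mid\mathcal F_\tau)\ge p$ with probability at least $p$. On $E$, let $t^*$ be the first basis time in $\mathcal L$. By (5.3),

$$P(E,\ t^*=t\mid\mathcal F_\tau)\le Ca/b\quad\text{for every }t.$$

Take $2k$ independent continuations. Given a past with $P(E\mid\mathcal F_\tau)\ge p$, all of them satisfy $E$ with probability at least $p^{2k}$. Given this as well, the expected number whose $t^*$ repeats an earlier value is at most $Ck^2a/(pb)=o(k)$.

Let $T_1,\dots,T_{2k}$ be the outputs. We conclude that, with probability at least $p^{2k+1}/2$, we have $|x_{\tau+1}|\le n$ and

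$$\min_j|r_t(T_j)|\le an^{-K}\quad\text{for at least }k\text{ times }t\in\mathcal L.\tag{7.2}$$

Now fix the innovations of the continuations, a value of the state $Y_\tau$, and a value of $x_{\tau+1}$. These determine constant points $T_j$. For constant points, a given $t$ belongs to $\mathcal L$ and satisfies the inequality in (7.2) with probability at most $Ckan^{-K}$, given $\mathcal F_{t-1}$. So (7.2) is an event in $\mathcal F_{\tau-q}$ of probability at most

$$\binom nk(Ckan^{-K})^k\le(Cn^{3/2-K})^k.$$

The conditional density of $x_{\tau+1}$ given $\mathcal F_{\tau-q}$ is at most $f(0)^q$. Integrate over $|x_{\tau+1}|\le n$, and sum over the at most $2^k$ states. We obtain

$$p^{2k+1}/2\le Cn^q\,2^k(Cn^{3/2-K})^k,$$

which is false for large $n$. This proves (7.1). ∎

Huber's estimate fits no observation exactly. We shall instead recover information about individual observations from differences of $G$ along a thin column.

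PROOF OF THEOREM 3. By Proposition 6.1, we need only consider $0<\mu<1-1/\alpha$, so that $\alpha>1$. Suppose that along a subsequence some procedure with $n^\mu$ bits succeeds with probability at least $4p>0$ for every $\theta\in\Theta$. Put $\tau=\lfloor n/2\rfloor$ and $k=\lceil n^\mu\rceil$. Write $G=G_1+G_2$, splitting the sum at $\tau$.

*Step 1: a randomized continuation.* Let $\theta_0$ be the center of $\Theta$. Draw $\vartheta$ uniformly from the ball about $\theta_0$ of radius $1/(b\ell)$. Let $Q$ be the law under which the series follows $\theta_0$ up to time $\tau$ and $\vartheta$ afterwards.

Two sequences of laws merge in total variation if the sum of the squared Hellinger distances between their successive conditional laws tends to zero in probability (Jacod and Shiryaev, 2003, Section V.4). For the first $\tau$ observations under $\theta_0$ and $\vartheta$, finite Fisher information bounds this sum by $C(b\ell)^{-2}\sum|x_t|^2=o_P(1)$. So $Q$ is within $o(1)$ of the law under which $\vartheta$ is used throughout.

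By Propositions 3.1 and 3.2, for suitable constants the following event $E$ has $Q$-probability at least $3p$:

- the procedure succeeds;
- $\sum|x_t|^2\le Cb^2$ and $|\hat\theta_n-\vartheta|\le R/b$;
- inequality (3.6) holds.

Since $G(\hat\theta_n)=0$ and $G$ has Lipschitz constant at most $\sum|x_t|^2$, on $E$ we have

$$|G_1(T)+G_2(T)|\le Cn^{2-K}.\tag{7.3}$$

*Step 2: the estimate is spread out.* Hold the first $\tau$ observations and the later innovations fixed, and regard the later regressors as functions of $\vartheta$. Put

$$\Phi(u,\vartheta)=\sum_{t>\tau}x_t(\vartheta)\,\psi(U_t-x_t(\vartheta)'u),\qquad|u|\le R/b.$$

The Lipschitz constant of $\Phi$ in $\vartheta$ is $O_P(b)$, uniformly in $u$. Indeed, that of $\Phi(u,\vartheta)-\Phi(0,\vartheta)$ is at most $C|u|\sum\bar x_t^2$. The derivative of $\Phi(0,\cdot)$ at $\theta_0$ is a martingale of size $O_P(b)$. Over the ball, this derivative varies by at most $C(b\ell)^{-1}\sum\bar x_t=O_P(\sqrt n)$. Add to $E$ the requirement that this Lipschitz constant be at most $Cb$, keeping $Q(E)\ge2p$.

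Suppose that $E$ holds at two values $\vartheta_1,\vartheta_2$, with estimates $z_1,z_2$. Put $u_i=z_i-\vartheta_i$, so that $G_1(z_i)+\Phi(u_i,\vartheta_i)=0$. By (3.6) and the monotonicity of $\psi$,

$$cb^2|u_1-u_2|\le|\Phi(u_1,\vartheta_1)-\Phi(u_2,\vartheta_1)|\le Cb^2|z_1-z_2|+Cb|\vartheta_1-\vartheta_2|.$$

For large $n$ this implies $|\vartheta_1-\vartheta_2|\le C|z_1-z_2|$. Thus, on $E$, $\vartheta$ is a Lipschitz function of the estimate. Since $\vartheta$ is uniform, every Borel set $B$ satisfies

$$Q(E,\ \hat\theta_n\in B\mid\mathcal F_\tau)\le C(b\ell)^q\operatorname{vol}(B).\tag{7.4}$$

*Step 3: many successes in one column.* Cover the ball $|z-\theta_0|\le(R+1)/b$ by a rectangle with sides of order $1/b$. Divide it into boxes of length $h=\ell^2/n$ in the first coordinate and width $n^{-2}$ in the others. There are at most $n^{2q}$ boxes. A *column* is a line of boxes in the first direction.

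With probability at least $p$, the past satisfies $Q(E\mid\mathcal F_\tau)\ge p$. For such a past, call a box *likely* if the left side of (7.4) is at least $pn^{-2q}/2$. The likely boxes carry mass at least $p/2$. By (7.4), they make up a fraction at least $c\ell^{-q}$ of all boxes. So some column contains at least

$$c\ell^{-q}/(bh)=n^{1-1/\alpha+o(1)}\ge2(q+2)k$$

likely boxes.

Take $n^{2q+1}$ independent continuations, each with its own $\vartheta$. W.h.p. every likely box contains the estimate from a continuation satisfying $E$. Define a *certificate* to be a list of $(q+2)k$ continuations whose outputs satisfy (7.3) and lie within $n^{-K}$ of distinct, pairwise nonadjacent boxes of one column, in increasing order. We have shown that a certificate exists with probability at least $p/2$.

*Step 4: certificates are improbable.* Let $\mathcal J$ be the set of multiples of $2q+1$ in $(q,\tau-q]$. Let $\mathcal G$ be generated by the $X_t$ with $t\le\tau$ and $t\notin\mathcal J$, together with the values of $X_t$, $t\in\mathcal J$, rounded down to multiples of $n^{-3}$. Then $x_{\tau+1}$ is $\mathcal G$-measurable. Given $\mathcal G$, the $X_t$ with $t\in\mathcal J$ are independent, since no factor of the joint density involves two of them.

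Say that $t\in\mathcal J$ *cuts* a box with center $z$ if, with $X_t$ replaced by its rounded value,

$$x_t\in[1,2]^q,\qquad|r_t(z)-c_0|\le h/4,\qquad r_{t+i}(\theta_0)\in[c_0+1,c_0+2]\quad(1\le i\le q).$$

This event is $\mathcal G$-measurable. On it, the conditional density of $X_t$ given $\mathcal G$ is at most $Cn^3$.

If $|x_{t-q}|\le C$, the conditional probability given $\mathcal F_{t-q-1}$ that $t$ cuts a given box is at least $ch$. Since $\sum|x_t|\le C\sum|U_t|\le Cn$ w.h.p., at least $cn$ times in $\mathcal J$ have $|x_{t-q}|\le C$. The probability that there are this many such times and none cuts the box is at most $\exp(-cnh)=\exp(-c\ell^2)$. So w.h.p. every box is cut.

Condition on $\mathcal G$ on this event, and on the parameters and innovations of the continuations. Fix a value of the state and a list of continuations. The outputs $T_i$ and the corresponding vectors $G_2(T_i)$ are now constants. Suppose the outputs are placed as a certificate requires, and divide them into $k$ consecutive groups of $q+2$.

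In each group choose numbers $\beta_i$, not all zero, with

$$\textstyle\sum\beta_i=0,\qquad\sum\beta_iT_i=0.$$

Scale them so that the largest absolute partial sum is 1, attained at $i_0$. Then $|\beta_i|\le2$. Choose a box strictly between those of $T_{i_0}$ and $T_{i_0+1}$, and a time $t$ which cuts it.

Whatever the unrounded value of $X_t$, the residual $r_t$ exceeds $c_0$ at all listed outputs to the left of this box. It lies in $(-c_0,c_0)$ at all those to the right. In particular, different groups receive different times. For each group, consider

$$\textstyle\sum_i\beta_i\,e'G_1(T_i).\tag{7.5}$$

The variable $X_t$ enters $G_1$ only through observations $t,\dots,t+q$. The last $q$ of these have $\psi=c_0$ at all the outputs, so they contribute nothing to (7.5). Observation $t$ contributes nothing for any other group, because its term is affine in $z$ on that group. For its own group, its contribution is affine in $X_t$ with slope $\pm e'x_t$, of modulus at least 1.

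Condition also on all the $X_t$, $t\le\tau$, other than the $k$ chosen ones. The $k$ quantities (7.5) are then independent, with densities at most $Cn^3$. Inequality (7.3) confines each of them to a fixed interval of length $Cn^{2-K}$. So the list is a certificate with probability at most $(Cn^{5-K})^k$.

Summing over states and lists, a certificate exists with probability at most

$$o(1)+2^k\,n^{(2q+1)(q+2)k}(Cn^{5-K})^k=o(1),$$

by the choice of $K$. This contradicts Step 3 and completes the proof. ∎

**8. Additional remarks.** The lower bounds restrict only memory, and allow unlimited computation between observations. The proof of (2.1) uses a single $\theta$, so that bound holds even for a procedure which is told the true parameter. The bounds concern reproducing $\hat\theta_n$. They do not say that a recursive estimate of $\theta$ must be statistically inefficient.

For the three innovation laws in Campbell's simulation, the two estimates have the same memory exponent. It is $1/2$ for the normal and contaminated normal laws and $0$ for the Cauchy law. The estimates separate when $1<\alpha<2$. At $\alpha=3/2$, for example, Huber's estimate needs $n^{1/3+o(1)}$ bits, while for LAD a list of any length tending to infinity suffices.

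Under A3 with $q\ge2$ and $1/4<\mu<1/2$, we have not determined the limit of $p_n(n^\mu)$ for LAD. By Theorem 2 and monotonicity in $\mu$, its limit points lie between $(1-2^{-\kappa})^q$ and the bound (2.1), and so strictly between zero and one. Asymmetric innovations and redescending $\psi$ are not covered.
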